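# On the least arity of independence constraints for filling-in causal networks

Claude

*Autonomous unpublished manuscript*

**Abstract**

When the missing conditional probabilities of a causal network are filled in by maximum entropy, independence constraints must in general be imposed to make the answer respect the graph. This paper asks how many variables each constraint needs to mention. We define a number $\kappa(G)$ for every directed acyclic graph $G$ on $n$ vertices and show that, for any finite value sets, at most $\kappa(G)n^2$ conditional independence statements on at most $\kappa(G)$ variables each suffice. Paris's theorems for acyclic and for singly connected graphs are special cases of the construction. Conversely, provided that each vertex with $c$ children has at least $\max(2,2^c)$ values, no constraints on fewer variables which hold in all networks on $G$ can suffice, whatever their form. For graphs of bounded in-degree and at least eight values per vertex the bound is optimal up to a polylogarithmic factor. Some two-valued networks of in-degree three require constraints on linearly many variables.

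**Keywords:** Causal Networks, Maximum Entropy, Conditional Independence, Treewidth.

## 1 Introduction

The maximum entropy (maxent) solution of a set of conditional probabilities need not satisfy the independences of the causal network from which they came; see for example [8]. Imposing all of these independences is expensive, since a statement about $k$ variables consists of a number of equations exponential in $k$. Rhodes, Garside and Holmes [12], [7] found that for tree-like graphs a few small statements are enough, the others being supplied by the maximization. Paris [10] proved results of this kind for every maxent solution, and showed that there may be several such solutions. His Theorem 1 applies to any acyclic graph and has one statement for each vertex $i$, involving all earlier vertices with a child numbered $i$ or later. His Theorem 3, proved by a separate argument, says that in a singly connected graph it suffices to make the parents of each vertex independent.

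Markham [9] also proposed a method of selecting independence constraints for this purpose. The closest general result known to us arose in work on influence diagrams. Parmentier, Cohen, Leclère, Obozinski and Salmon [11, Theorem 2] show that independences within the clusters of a *rooted* junction tree force the cluster marginals to come from a causal network, and they point out that their conditions do not suffice on an arbitrary junction tree. Richardson, Halpern and De Sa [13] use arbitrary tree decompositions for related entropy problems, but there the causal structure enters through the objective function. We know of no earlier result showing that such a set of constraints is optimal.

Our first aim is to give constraints which work on any tree decomposition, and which allow the ancestors of each vertex to be decomposed separately. This recovers both of Paris's theorems. It also gives constraints on two variables for some graphs where his Theorem 1 and rooted junction trees both need arbitrarily large clusters. No assumption is made on the number of values of a vertex.

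We then show that, for every graph, the best constraints of this form have the least possible number of variables, as long as the value sets are large enough in terms of the out-degrees. The comparison is with all constraints implied by the graph, whether or not they are independence statements. The proof adapts the parity constructions of Tseitin [16] and of Cai, Fürer and Immerman [3]. These were combined with treewidth duality in the study of local consistency by Atserias, Bulatov and Dalmau [1], and applied to consistency of marginals by Atserias and Kolaitis [2]. Here we need them to produce a probability function which keeps all the given conditional probabilities, looks causal on every small set, and has more entropy than the network itself. In the last part we examine what remains true for small value sets.

## 2 Background and Notation

Let $G$ be a directed acyclic graph on $V=\{1,\dots,n\}$, numbered so that parents precede children. Write $pa(i)$ for the set of parents of $i$, $F_i=pa(i)\cup\{i\}$ for its *family*, and $An(i)$ for the set consisting of $i$ and its ancestors. A *source* is a vertex without parents. A set is *ancestral* if it contains the parents of its members. For $S\subseteq V$ put $S^{<i}=\{j\in S: j<i\}$, and define $S^{\le i}$ similarly.

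Vertex $i$ takes values in a finite non-empty set $X_i$. We write $X=(X_1,\dots,X_n)$ and $X_S=\prod_{i\in S}X_i$. The marginal on $X_S$ of a probability function $w$ on $X_V$ is denoted $w_S$, with values $w(x_S)$. For $Z\subseteq B$ and $i\notin B$, the statement $i\perp B\mid Z$ stands for the equations
$$w(x_i,x_B)\,w(x_Z)=w(x_i,x_Z)\,w(x_B).$$
It is *trivial* if $Z=B$.

Call $w$ *causal* if
$$w(x)=\prod_{i=1}^n b_i(x_i\mid x_{pa(i)}) \tag{1}$$
for some conditional probability tables $b_i$, or equivalently if
$$i\perp V^{<i}\mid pa(i)\qquad(i\in V). \tag{2}$$
The marginal of (1) on an ancestral set is the product of the tables of that set. A *specification* $K$ is any subset of the equations
$$w(x_i,x_{pa(i)})=b_i(x_i\mid x_{pa(i)})\,w(x_{pa(i)}) \tag{3}$$
for some tables $b_i$. The omitted equations are the missing conditional probabilities. If none is omitted then $K$ is *complete*, and (1) is its only causal solution.

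A *constraint of arity $k$* is an equation $f(w_S)=0$ with $f$ continuous and $|S|=k$. It is *valid* if every causal function satisfies it. Thus a valid constraint is a consequence of the graph alone, as are the independence constraints used in [10]. A set $\Gamma$ of valid constraints is *adequate* if, for every specification $K$, every solution of $K\cup\Gamma$ maximizing
$$E(w)=-\sum_x w(x)\log w(x)$$
is causal. Maximizers exist by compactness, and we do not assume that they are unique. If $\Gamma$ is adequate then $K\cup\Gamma$ has exactly the same maxent solutions as $K$ together with (2).

Let $a(G,X)$ be the least $k\ge0$ for which there is an adequate set of constraints, all of arity at most $k$. This is the number we wish to find.

For ancestral $W$, the *moral graph* $M(W)$ is the undirected graph on $W$ in which two vertices are adjacent when both lie in some $F_i$ with $i\in W$. Put $M_v=M(An(v))$. A *tree decomposition* of a graph is a tree with a *bag* $B_t$ of vertices at each node $t$, such that every edge lies in a bag and the nodes whose bags contain any given vertex form a non-empty subtree. The *treewidth*, $\operatorname{tw}$, is one less than the least possible size of a largest bag. We use two standard facts: every clique lies in a bag, and the unions of the bags on the two sides of a tree edge $st$ meet exactly in $B_s\cap B_t$.

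Call a non-empty set $A$ *headed* if $A\subseteq F_i$ for some $i\in A$, in which case $i=\max A$. Call a non-empty $A\subseteq An(v)$ *prime in $M_v$* if the induced graph $M_v[A\setminus S]$ is connected or empty for every clique $S$ of $M_v$, including $S=\emptyset$. In particular non-empty cliques are prime. Define
$$\kappa(G)=\max\{\,1+\operatorname{tw}M_v[A]\ :\ v\in V,\ A\text{ is prime in }M_v\text{ and not headed}\,\}, \tag{4}$$
with $\max\emptyset=0$.

We need two preliminary properties. The first is an application of decomposition by clique separators [15].

**The Splitting Property.** *Each $M_v$ has a tree decomposition with at most $n$ bags, each of which is headed or has at most $\kappa(G)$ elements.*

**Proof.** We find bags of this kind for $M_v[A]$ by induction on $|A|$. If $A$ is prime and headed, use the single bag $A$. If it is prime and not headed, use an optimal decomposition. Otherwise $A=A_1\cup A_2$ for proper subsets $A_1,A_2$ meeting in a clique, with no edges between $A_1\setminus A_2$ and $A_2\setminus A_1$. Take decompositions of both and join, by a new tree edge, two nodes whose bags contain $A_1\cap A_2$.

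Finally, as long as some bag is contained in a neighbouring bag, merge it into that bag. Once this is done and the tree is rooted, every bag is the highest to contain some vertex, so there are at most $n$ bags. ■

Let $\tau(G)=\max_v\operatorname{tw}M_v$, and suppose that no vertex has more than $d$ parents. From (4) and Splitting,
$$\kappa(G)\le\tau(G)+1\le\max\{\kappa(G),\,d+1\}. \tag{5}$$
So whenever $\tau(G)>d$ we have simply $\kappa(G)=\tau(G)+1$.

The second property is an instance of a familiar identity for relative entropy; compare [5]. Let $D(w\|P)=\sum_x w(x)\log(w(x)/P(x))$, which is positive unless $w=P$, and write $\langle f\rangle_w$ for the expectation of $f$ under $w$. Given $w$, choose tables for which it satisfies all of (3), and let $w^*$ be their product.

**The Projection Property.** *Suppose that $w$ satisfies the complete specification with tables $b_i$. Let $P=\prod_i b_i$, and let $h_i(x_{pa(i)})$ be the entropy of $b_i(\cdot\mid x_{pa(i)})$. Then*
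$$E(w)-E(P)=\sum_i\big(\langle h_i\rangle_w-\langle h_i\rangle_P\big)-D(w\|P). \tag{6}$$
*In particular, if $w$ is not causal and agrees with $w^*$ on every family, then $w^*$ satisfies every specification that $w$ does, and $E(w^*)>E(w)$.*

**Proof.** By (3), $w(x)>0$ implies $P(x)>0$, and $\langle-\log b_i\rangle_w=\langle h_i\rangle_w$. Hence $E(w)+D(w\|P)=\sum_i\langle h_i\rangle_w$. Subtracting the same identity for $P$ gives (6). For the last part, the expectations $\langle h_i\rangle$ and the equations (3) depend only on family marginals. ■

## Filling-in using tree decompositions

Let $W$ be ancestral and fix a tree decomposition of $M(W)$. For each $i\in W$ choose a node $t_i$ with $F_i\subseteq B_{t_i}$. For each node $t$ with $i\in B_t$ put
$$Z(i,t)=\begin{cases}pa(i)&\text{if }t=t_i,\\ (B_t\cap B_s)^{<i}&\text{if }t\ne t_i\text{ and }s\text{ is the neighbour of }t\text{ towards }t_i.\end{cases}$$
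The *constraints of the decomposition* are
$$i\perp B_t^{<i}\mid Z(i,t)\qquad(i\in B_t). \tag{7}$$
In effect the tree is given a new root for each vertex $i$. This is what removes the restriction to rooted junction trees in [11].

**Theorem 1** *Cover $V$ by ancestral sets $W$, and take any tree decomposition of each $M(W)$. For any finite value sets, the set $\Gamma$ of all the resulting constraints (7) is valid and adequate. Indeed, for every specification $K$, every local maximum of the entropy on the solutions of $K\cup\Gamma$ is causal.*

**Proof.** We first check validity. For $t=t_i$, (7) follows from (2) by summing out variables. For $t\ne t_i$, let $L$ be the union of the bags on the $t$ side of the edge $st$, and $R$ the union on the $s$ side. Every family $F_j$ with $j\in W$ lies in $L$ or in $R$, and $F_i\subseteq R$. The marginal of a causal function on $W^{\le i}$ is the product of the $b_j$ with $j\in W^{\le i}$, and of these only $b_i$ involves $x_i$. So this marginal has the form
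$$f(x_{L^{<i}})\,g(x_{R^{\le i}}).$$
Since $L^{<i}\cap R^{\le i}=Z(i,t)$ and $B_t^{<i}\subseteq L^{<i}$, (7) follows.

Now let $w$ satisfy $\Gamma$. By validity $w^*$ does too. Fix one of the decompositions. We show by induction on $i$ that $w$ and $w^*$ agree on $B_t^{\le i}$ for all $t$. This is clear for $i=0$. At stage $i$ only the nodes with $i\in B_t$ need attention, and we take them in order of their distance from $t_i$.

If $t=t_i$ then by (7), for each of $w$ and $w^*$, the marginal on $B_t^{\le i}$ is the marginal on $B_t^{<i}$ multiplied by their common table $b_i$. So they agree there.

If $t\ne t_i$, put $Z=Z(i,t)$. Both functions satisfy
$$w(x_i,x_{B_t^{<i}})=\frac{w(x_{B_t^{<i}})\,w(x_i,x_Z)}{w(x_Z)},$$
where the value is $0$ if the denominator vanishes. They agree on $B_t^{<i}$, and hence on $Z$, by the previous stage. The neighbour $s$ lies on the path from $t$ to $t_i$, so $i\in B_s$ and $Z\cup\{i\}\subseteq B_s^{\le i}$. As $s$ has already been treated, they agree on $Z\cup\{i\}$ as well. This completes the induction.

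Thus $w$ and $w^*$ agree on every bag of every decomposition, and so on every family. If $w$ also satisfies $K$, the whole segment from $w$ to $w^*$ therefore satisfies $K\cup\Gamma$. If $w$ is not causal then $E(w^*)>E(w)$ by Projection. By concavity every point of the segment other than $w$ then has entropy greater than $E(w)$, so $w$ is not a local maximum. ■

Two choices of decomposition, both with $W=V$, give the results of [10].

First let $C_i$ be the set of $j<i$ having a child numbered at least $i$. Arrange the bags $B_i=C_i\cup\{i\}$ along a path and take $t_i=i$. For $j\in C_i$ we have $B_i^{<j}\subseteq B_{i-1}$, so the constraint for $j$ at node $i$ is trivial. What remains is $i\perp C_i\mid pa(i)$, and we obtain Paris's Theorem 1.

Next suppose that $G$ is singly connected. Use its underlying forest as the tree, joining the components arbitrarily, with $B_i=F_i$ and $t_i=i$. For $j\in pa(i)$ we have $F_i\cap F_j=\{j\}$, so $Z(j,i)=\emptyset$. Hence (7) says just that the parents of each vertex are mutually independent. This is Paris's Theorem 3, and his Corollary 2 when no vertex has two parents.

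**Corollary 2** *For every $G$ and all finite value sets there is an adequate set of at most $\kappa(G)n^2$ conditional independence statements, each on at most $\kappa(G)$ variables. In particular $a(G,X)\le\kappa(G)$.*

**Proof.** Apply Theorem 1 to the sets $An(v)$, with the decompositions given by Splitting. The statement (7) involves the set $B_t^{\le i}$.

If this set is headed then $B_t^{<i}\subseteq pa(i)\subseteq B_{t_i}$, so $B_t^{<i}$ lies in every bag between $t$ and $t_i$. Hence $Z(i,t)=B_t^{<i}$ and the statement is trivial.

If it is not headed then it has at most $\kappa(G)$ elements. Indeed either $|B_t|\le\kappa(G)$, or $B_t$ is headed, and in the latter case $B_t^{\le i}$ is a clique which is not headed, so (4) applies. It follows also that each bag contributes at most $\kappa(G)$ non-trivial statements, and there are at most $n^2$ bags in all. ■

Two examples show the gain. Take $m\ge2$ sources and give each pair of them a common child. Then $\kappa(G)=2$, and pairwise independence of the sources is adequate. In contrast, under any numbering, Paris's constraint at the last source involves all $m$ sources. So does some cluster of any junction tree of the whole graph.

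There is a gain even when $V=An(v)$. In a rooted junction tree the highest cluster containing $i$ must contain $F_i$. When $V=An(v)$ these highest clusters therefore all lie on one path, so, like Paris's bags, they give a path decomposition of the moral graph. Take a complete binary tree of height $h$, directed towards its root, and give two sibling leaves a new common parent. This graph is not singly connected and has pathwidth at least $h/2$, whereas $\kappa(G)=3$.

## A counter example for every smaller arity

If vertex $i$ has $c_i$ children, put
$$q_i=\begin{cases}\max(2,\,2^{c_i-1})&\text{if $i$ is a source},\\ \max(2,\,2^{c_i})&\text{otherwise.}\end{cases}$$

**Theorem 3** *For every directed acyclic graph $G$, if $|X_i|\ge q_i$ for all $i$ then*
$$a(G,X)=\kappa(G).$$
*Moreover, for such value sets and $0\le k<\kappa(G)$, there is a complete specification $K$ such that, for every set $\Gamma$ of valid constraints of arity at most $k$, no maxent solution of $K\cup\Gamma$ is causal.*

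**Proof.** By Corollary 2 it is enough to prove the second statement. Call a pair consisting of a causal function $P=\prod_i b_i$ and a probability function $w$ a *$k$-witness* if

- (W1) whenever $|S|\le k$, $w_S$ is the marginal of some causal function;
- (W2) $w$ satisfies the complete specification $K$ with tables $b_i$;
- (W3) $E(w)>E(P)$.

Such a $w$ satisfies $K\cup\Gamma$ and has more entropy than the only causal solution of $K$. So it suffices to construct a $k$-witness.

We may construct it on an ancestral subset of $V$, and with smaller value sets. To extend it, make the other vertices constant, give the additional values probability zero, and fill in arbitrarily the table rows belonging to new parent values.

By (4), choose $v$ and a set $A$, prime in $M_v$ and not headed, with $\operatorname{tw}M_v[A]\ge k$. Put $W=An(v)$.

*Case 1: $A\subseteq F_u$ for some $u\in W$.* Then $|A|>k$, and $A\subseteq pa(u)$ because $A$ is not headed. Let the vertices of $A\cup\{u\}$ take values $\pm1$ and let the others be constant. Put $z=\prod_{j\in A}x_j$. Let $b_j$ be uniform for $j\in A$. Let $b_u$ be uniform when $z=1$ and concentrated on $1$ when $z=-1$. For $0<\epsilon<1$ put $w=(1+\epsilon z)P$.

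Under $w$, the variables in any proper subset of $A$ are jointly uniform and independent of $z$. So if $A\not\subseteq S$ then $w_S$ is a product distribution. Product distributions are causal, which gives (W1). For $j\in A$ we have $A\not\subseteq F_j$, and $x_j$ is uniform since $|A|\ge2$. So (W2) holds at $j$, and it is immediate at the other vertices. Finally
$$E(w)-E(P)=\tfrac{\epsilon}{2}\log2-O(\epsilon^2),$$
which gives (W3) for small $\epsilon$.

*Case 2: $A$ lies in no $F_u$ with $u\in W$.* In particular $v$ has a parent. Let $\mathcal C$ consist of those $S\subseteq W$ which have at most $k$ elements or lie in some $F_u$ with $u\in W$. This collection is closed under subsets.

We first choose, for each $S\in\mathcal C$, a non-empty component $\beta(S)$ of $M_v[A\setminus S]$ so that
$$S\subseteq S'\in\mathcal C\quad\Longrightarrow\quad\beta(S')\subseteq\beta(S). \tag{8}$$
Seymour and Thomas [14] proved that a graph of treewidth at least $k$ has a collection of non-empty connected vertex sets, any two intersecting or joined by an edge, such that no set of at most $k$ vertices meets them all. Take such a collection in $M_v[A]$. If $|S|\le k$, the members missed by $S$ all lie in one component of $M_v[A\setminus S]$, and we let this be $\beta(S)$. If $S$ lies in a family, then $A\setminus S$ is non-empty by the case assumption and connected because $A$ is prime, and we put $\beta(S)=A\setminus S$. The two rules agree when both apply. Whichever rule applies to $S'$ also applies to its subsets, and each rule satisfies (8).

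Next we define the network. Let $N$ be the set of vertices of $W$ which are not sources, and for $j\in W$ let
$$N(j)=\{i\in N: j\in F_i\}.$$
These sets are non-empty, $N(v)=\{v\}$, and $N(j)\cap N(j')\ne\emptyset$ whenever $j,j'$ are adjacent in $M_v$. For $j\ne v$, let the values of $j$ be the vectors
$$x_j=(y_{j,i})_{i\in N(j)}\in\{\pm1\}^{N(j)}\quad\text{with}\quad\prod_{i\in N(j)}y_{j,i}=1.$$
There are $2^{|N(j)|-1}\le q_j$ of them. Let $v$ take the values $x_v=y_{v,v}=\pm1$. For the rest of the proof $X_j$ denotes these value sets.

For $i\in N$ put $\chi_i=\prod_{j\in F_i}y_{j,i}$. Given numbers $\theta_i\in(0,\frac12]$ for $i\in N$, let $P_\theta$ be the causal function with uniform sources and tables
$$b_i=\frac{1+\theta_i\chi_i}{|X_i|}\quad(i\in N\setminus\{v\}),\qquad b_v=\frac{1-x_v/4+\theta_v\chi_v}{2}. \tag{9}$$
The entries are positive. The rows sum to one because $y_{i,i}$ has average zero on $X_i$; for $i\neq v$ this uses the fact that $N(i)$ contains both $i$ and a child of $i$. Multiplying out gives
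$$P_\theta=\sum_{U\subseteq N}\Big(\prod_{i\in U}\theta_i\Big)g_U,\qquad g_U=\frac{\rho_U}{|X_W|}\prod_{j\in W}\ \prod_{i\in U\cap N(j)}y_{j,i}, \tag{10}$$
where $\rho_U=1$ if $v\in U$ and $\rho_U=1-x_v/4$ otherwise.

Say that $U$ *splits* $j\ne v$ if $\emptyset\ne U\cap N(j)\ne N(j)$, and that it splits $v$ if $v\in U$. Let $\partial U$ be the set of vertices split by $U$. The product $\prod_{i\in U\cap N(j)}y_{j,i}$ has average zero on $X_j$ if $j\in\partial U$, and is identically $1$ otherwise. Consequently
$$\text{the marginal of }g_U\text{ on }S\text{ vanishes unless }\partial U\subseteq S. \tag{11}$$

Let $P$ be $P_\theta$ with every $\theta_i=\frac14$. For $r\in N$ and $0<\epsilon<1$, let $P^r$ be obtained by changing $\theta_r$ alone to $(1+\epsilon)/4$. By (10),
$$P^r=P+\epsilon\sum_{U\ni r}4^{-|U|}g_U.$$
Let $\mathcal U$ consist of those $U\subseteq N$ for which $\partial U\in\mathcal C$ and $N(j)\subseteq U$ for every $j\in\beta(\partial U)$. Define
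$$w=P+\epsilon\sum_{U\in\mathcal U}4^{-|U|}g_U.$$
Since $P$ is positive, so is $w$ for small $\epsilon$. We claim that
$$w_S=P^r_S\quad\text{whenever }S\in\mathcal C,\ j\in\beta(S)\text{ and }r\in N(j). \tag{12}$$

By (11) it is enough to show, for $U$ with $\partial U\subseteq S$, that $U\in\mathcal U$ exactly when $r\in U$. For such a $U$ we have $\partial U\in\mathcal C$, and $j\in\beta(\partial U)$ by (8). No vertex $j'$ of $\beta(\partial U)$ is split by $U$, so each of the corresponding sets $N(j')$ is contained in $U$ or disjoint from it. These sets intersect for adjacent vertices, and $\beta(\partial U)$ is connected. So either all of them are contained in $U$ or all are disjoint from it. One of them contains $r$, and (12) follows.

Taking $S=\emptyset$ in (12) shows that $w$ has total mass one, and taking $|S|\le k$ gives (W1). Now take $S=F_i$ with $i\in W$. Then $j\notin F_i$ while $j\in F_r$, so $r\ne i$. Hence $P^r$ has the same table at $i$ as $P$, and (W2) follows.

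For (W3) we use (6). For $i\ne v$ the function $h_i$ is constant, since the rows of $b_i$ are permutations of one another. Put $z=\prod_{j\in pa(v)}y_{j,v}$, so that $\chi_v=x_vz$. In $P$ the row of $b_v$ is $(\frac12,\frac12)$ if $z=1$ and $(\frac14,\frac34)$ if $z=-1$. Thus $h_v=\gamma_0+\gamma_1z$ with $\gamma_1>0$.

For any $\theta$, the expectation $\langle z\rangle_{P_\theta}$ is the uniform average of $z\prod_{i\in N\setminus\{v\}}(1+\theta_i\chi_i)$. On expanding, a set $U\subseteq N\setminus\{v\}$ contributes $\prod_{i\in U}\theta_i$ if $U\cup\{v\}$ splits no vertex other than $v$, and contributes zero otherwise. For each $i\in N\setminus\{v\}$, the set $N(i)$ contains $i$ and a larger member of $N$. Downward induction from $v$ therefore shows that the only contributing set is $U=N\setminus\{v\}$. So
$$\langle z\rangle_{P_\theta}=\prod_{i\in N\setminus\{v\}}\theta_i.$$
On $F_v$ the function $w$ agrees with some $P^r$ with $r\ne v$. Hence $\langle z\rangle_w-\langle z\rangle_P=\epsilon\,4^{1-|N|}$. Also
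$$D(w\|P)\le\sum_x\frac{(w(x)-P(x))^2}{P(x)}=O(\epsilon^2).$$
By (6),
$$E(w)-E(P)=\gamma_1\,4^{1-|N|}\,\epsilon-O(\epsilon^2),$$
which is positive for small $\epsilon$. ■

For a substantial class of graphs the theorem applies directly to the two-valued setting of [10].

**Corollary 4** *Let every vertex be two-valued. If each source has at most two children and each other vertex at most one, then $a(G,X)=\kappa(G)$. There are arbitrarily large graphs of this kind, with at most three parents per vertex, for which $a(G,X)=\Omega(n)$.*

**Proof.** Here every $q_i$ is $2$, which gives the first statement. For the second, take a connected cubic graph $H$. Direct a spanning tree towards a root $v$, and replace each remaining edge by a new source whose two children are the ends of that edge. The resulting graph $G$ is of the stated kind and has $O(|V(H)|)$ vertices. Since $M_v$ contains a subdivision of $H$, (5) gives $\kappa(G)\ge1+\operatorname{tw}H$ once $\operatorname{tw}H>3$. Cubic expanders have treewidth linear in their number of vertices [6], and the result follows. ■

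## Filling-in with few values

The value sets in Theorem 3 grow with the out-degrees. If we accept an approximate bound then, for bounded in-degree, eight values are enough.

**Theorem 5** *There is an absolute constant $C$ with the following property. Suppose that every vertex of $G$ has at most $d$ parents and at least eight values, and put $k=\max\{a(G,X),\,d+1\}$. Then*
$$a(G,X)\le\kappa(G)\le C\,(d+1)\,k\,\big(\log(k+2)\big)^C.$$
*In particular, on a class of such networks with $d$ fixed, $a(G,X)$ is bounded if and only if $\tau(G)$ is bounded.*

**Proof.** The first inequality is Corollary 2. For the second, fix $v$ and let $H$ be the undirected graph underlying $G[An(v)]$. Replacing each vertex by its family in every bag of a tree decomposition of $H$ gives a tree decomposition of $M_v$. Hence
$$1+\operatorname{tw}M_v\le(d+1)(1+\operatorname{tw}H). \tag{13}$$
Chekuri and Chuzhoy [4, Theorem 1.1] proved that a graph of treewidth $m$ contains a subdivision of a graph of maximum degree at most three and treewidth $\Omega(m/\operatorname{polylog}m)$. Let $H'$ be such a subgraph of $H$. We show that $\operatorname{tw}H'<k$. It will follow that $\operatorname{tw}H=O(k\operatorname{polylog}(k+2))$, and (13) and (5) then give the theorem.

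Suppose that $\operatorname{tw}H'\ge k$. Form a directed graph $G'$ on $An(v)$ by keeping the edges of $G$ which belong to $H'$. For each vertex other than $v$ which is left with no child, restore one edge of $G$ from it to a child in $An(v)$. In $G'$ every vertex has a directed path to $v$ and at most three children. Also $\tau(G')\ge k>d$, so $\kappa(G')>k$ by (5). The proof of Theorem 3 gives a $k$-witness $(P,w)$ for $G'$ with at most eight values per vertex.

This is also a $k$-witness for $G[An(v)]$, the tables ignoring the additional parents. Conditions (W1) and (W3) carry over because functions causal for $G'$ are causal for the larger graph. For (W2), let $pa'(i)$ be the set of parents of $i$ in $G'$. Since $|F_i|\le k$, the function $w$ agrees on $F_i$ with a function causal for $G'$, so it satisfies $i\perp pa(i)\mid pa'(i)$. Together with (W2) for $G'$ this gives (3) for the larger graph. Extending the witness to $G$ as before contradicts $a(G,X)\le k$. ■

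No fixed number of values gives the exact equality of Theorem 3 for all graphs, as the next result shows.

**Proposition 6** *For every $q\ge2$ there is a graph $G$ such that $a(G,X)<\kappa(G)$ whenever every vertex has at most $q$ values.*

**Proof.** Put $m=2q$. Let $G$ consist of a source $p$, a set $J$ of $m$ children of $p$, and a vertex $v$ with $pa(v)=J$. The set $J\cup\{p\}$ is a clique of $M_v$ which is not headed, so $\kappa(G)\ge m+1$.

Let $\Gamma$ require that, for each $S$ of size $m$, the distance from $w_S$ to the compact set of causal marginals on $S$ be zero. These constraints are valid and have arity $m$. By Projection, $\Gamma$ is adequate if every $w$ satisfying it agrees with $w^*$ on all families.

Under such a $w$, any $m-1$ members of $J$ are mutually independent given $p$. So $w$ and $w^*$ agree on $\{p\}\cup I$ for every proper subset $I$ of $J$. Since they have the same table at $v$, it remains to show that $\Delta=w_J-w^*_J$ is zero.

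Each of $w_J$ and $w_J^*$ is a causal marginal, and hence a mixture of at most $q$ product distributions. Indexing $J$ by $1,\dots,m$, we may therefore write
$$\Delta(x)=\sum_{l=1}^{2q}\lambda_l\prod_{j=1}^m\pi_{l,j}(x_j)$$
with real $\lambda_l$ and probability distributions $\pi_{l,j}$. Fix $x$ and consider the matrix
$$Q_{rs}=\sum_{l=1}^{2q}\lambda_l\prod_{j\le r}\pi_{l,j}(x_j)\prod_{j>s}\pi_{l,j}(x_j)\qquad(0\le r,s\le m).$$
For $r<s$ the entry is a value of a marginal of $\Delta$ on a proper subset of $J$, so it is zero. Every diagonal entry is $\Delta(x)$. Hence $\det Q=\Delta(x)^{m+1}$. But $Q$ has $m+1$ rows and rank at most $2q=m$, so $\Delta(x)=0$. ■

## Conclusion

We have shown that conditional independence statements on at most $\kappa(G)$ variables make every maxent solution of an incomplete causal network respect its graph, for any finite value sets. The construction contains Paris's theorems for acyclic and for singly connected graphs. When each vertex $i$ has at least $q_i$ values, no valid constraints of smaller arity can do the same, so in that case nothing is gained in arity by going beyond independence statements.

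For smaller value sets the picture is less complete. With at least eight values and bounded in-degree, $\kappa(G)$ is correct up to a polylogarithmic factor. With two values it is exact for the graphs of Corollary 4 but not for all graphs, and we have not determined $a(G,X)$ for arbitrary two-valued networks.
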